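# HOW FAST MUST A DISSIPATIVE NEURAL SDE FORGET ITS INITIAL LAW?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dissipative Neural SDEs enforce a prescribed Foster–Lyapunov inequality in order to withstand shifts of the initial law. The inequality constrains one component of the drift and leaves the tangential components to the network. We ask how long a model satisfying it can remember a shift. For elliptic noise and a Morse Lyapunov function $V$, we determine the answer in terms of the Lipschitz constant $L$ of the drift. If $V$ has several local minima, the worst-case forgetting time is $e^{\Theta(L)}$, the order given by existing quantitative Harris theorems. If $V$ has one local minimum, it is $L^{\theta+o(1)}$. We compute $\theta$ exactly, as a sum over the critical points on a path of increasing $V$, with contributions from saddles and maxima as well as the minimum. The upper bound covers time-dependent and structurally projected drifts. For quadratic $V$, a tangential term alone can attain the worst case.

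## 1 INTRODUCTION

### 1.1 Background and Contributions

A Foster–Lyapunov inequality $\mathcal LV\le c_2-c_1V$ is a standard certificate of stochastic stability. Anonymous (2026) turns it into an architecture. The function $V$ is fixed, and a neural drift is projected onto the half-space that the inequality defines. Two objects in that construction appear harmless. One is the singular set $\mathcal S_V=\{\nabla V=0\}$, where the projection has no effect. The other is the tangential drift, which does not enter the inequality.

In classical stability theory the dynamics are given and a certificate is sought. Here the certificate is given, and training may return any drift compatible with it. This raises a question about the certificate itself: **among all drifts that it admits, how slowly can the initial law be forgotten?** The answer depends on the two objects above. The tangential drift can steer the state toward the singular set, where the noise barely changes $V$.

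Our contributions are as follows: (1) we prove that the worst-case forgetting time is polynomial in $L$ if $V$ has one local minimum, and exponential otherwise; (2) we compute the exact polynomial exponent; (3) we show that the upper bound needs quantitative control of the drift only near $\mathcal S_V$, so it survives structural projection; (4) we obtain the sharp power of $L$ in the Poincaré constant of dissipative $L$-smooth potentials.

### 1.2 Related Work

The closest result is due to Eberle, Guillin & Zimmer (2019, Theorem 2.1 and Example 2.2). They assume unit diffusion, the same Lyapunov inequality, a growth condition on $V$ and a one-sided Lipschitz constant $L$. Their bound on the relaxation time is $\exp(LR^2/4)$ up to polynomial factors, where $R$ is the diameter of a recurrent set. For gradient drifts and quadratic $V$, the bound of Raginsky et al. (2017, Appendix B) is also exponential in $L$. The recent dimension-free bounds of Lu (2026), under dissipativity at large separations, are exponential in the semiconvexity constant. Double wells show that such growth occurs (Eberle, 2016). Our result shows that it cannot occur under a fixed certificate with one minimum. Powers $L^{\Theta(d)}$ are known for a different quantity, the query complexity of sampling (He & Zhang, 2025).

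Several of our tools have precedents. Freidlin & Wentzell (1994) reduce fast conservative flows to diffusions on a graph of level sets, and the order in Definition 3.1 comes from contour trees (Carr et al., 2003). Huang et al. (2015) estimate stationary measures through level sets of Lyapunov functions. Hu (2018) obtains a damped Bessel limit for a planar system with a fast energy-conserving drift. Clark (2014) studies hitting a small target at a set time with a controlled Bessel process. We pass from overlap to convergence by the argument of Hairer & Mattingly (2011). To our knowledge, neither the dichotomy nor the exponent has appeared before.

## 2 PRELIMINARIES

Let $d\ge2$ and consider

$$dX_t=\mu(t,X_t)\,dt+\sigma(X_t)\,dB_t,\qquad \mathcal Lf=\langle\mu,\nabla f\rangle+\tfrac12\operatorname{tr}(a\nabla^2f),\qquad a=\sigma\sigma^\top .$$

All coordinates are taken to be dissipative. In a partially dissipative model, the results apply to the selected coordinates whenever these form a closed subsystem satisfying our assumptions.

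**Assumption 2.1 (Certificate).** The map $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ is globally Lipschitz, and $a\succeq a_0I$ for some $a_0>0$. The function $V$ is smooth and coercive, with $\min V=0$. Its singular set $\mathcal S_V$ consists of finitely many nondegenerate critical points with distinct values. Constants $c_1,c_2>0$ are fixed, and $g(v):=c_2-c_1v$.

A drift is *admissible* if it is Borel, is locally bounded in $x$ uniformly in $t$, and satisfies

$$\mathcal LV(t,x)\le g(V(x))\qquad\text{for all }(t,x).\tag{1}$$

We assume that some time-independent, locally Lipschitz drift $\mu_0$ is admissible. For every admissible drift, the local martingale problem is well posed (Stroock & Varadhan, 1979) and (1) prevents explosion. We therefore have a strong Markov process with measurable kernels $P_{r,t}$.

Fix $m_0\ge c_2/c_1$ and normalize total variation to lie in $[0,1]$. The *forgetting time* is

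$$T(\mu):=\inf\Big\{t:\ \|\nu P_{0,t}-\nu'P_{0,t}\|_{\rm TV}\le\tfrac12\ \text{ whenever }\nu(V),\nu'(V)\le m_0\Big\}.$$

Let $T_L$ be the supremum of $T(\mu)$ over admissible drifts that are $L$-Lipschitz in $x$. All asymptotics are for $L\to\infty$ with the certificate fixed.

We use the log-Harnack inequality of Wang (2011, Theorem 1.1) in its entropy form. If the drift is $L$-Lipschitz and $K=2L+\operatorname{Lip}(\sigma)^2+1$, with $\operatorname{Lip}(\sigma)$ measured in the Frobenius norm, then

$$\mathrm{KL}\big(P_{r,r+t}(x,\cdot)\,\|\,P_{r,r+t}(y,\cdot)\big)\le\frac{K\|x-y\|^2}{2a_0(1-e^{-Kt})}.\tag{2}$$

## 3 METHODS

### 3.1 The Exponent of a Certificate

For $s\in\mathcal S_V$, write $v_s=V(s)$. The eigenvalues of $a(s)\nabla^2V(s)$ are real and nonzero. Let $h_+(s)$ be the smallest positive eigenvalue and $h_-(s)$ the smallest modulus of a negative eigenvalue. Either is $\infty$ if there is no eigenvalue of that sign.

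**Definition 3.1 (Order on the singular set).** Write $s\preceq s'$ if $v_s\le v_{s'}$ and, for every $v<v_s$, the two points lie in the same component of $\{V>v\}$.

Components of superlevel sets are nested. Hence $\preceq$ is a partial order, and the predecessors of any point form a chain that starts at the global minimum $m$.

**Definition 3.2 (Weights and exponent).**

$$w(s):=[c_2-c_1V(s)]_+\left(\frac1{h_+(s)}+\frac1{h_-(s)}\right),\qquad \theta:=\max_{s'\in\mathcal S_V}\ \sum_{s\preceq s'}w(s)\;-\;1.$$

When $m$ is the only local minimum, $\theta+1$ is the largest weight collected by a continuous path on which $V$ strictly increases (see Lemma A.5). Evaluating (1) at $m$ gives $w(m)\ge d/2$, so $\theta\ge d/2-1$.

**Theorem 3.3 (Polynomial–Exponential Dichotomy).** *Suppose that $\mu_0$ is globally Lipschitz.*

1. *If $V$ has exactly one local minimum, then*
$$\lim_{L\to\infty}\frac{\log T_L}{\log L}=\theta.$$
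2. *Otherwise there are $c,C>0$ such that $e^{cL}\le T_L\le e^{CL}$ for all large $L$.*

Appendix A.5 deduces this from the two theorems below.

The formula has a simple heuristic reading. A strong tangential drift can hold the state where the noise in $V$ is weakest. Near $s$, the process $V(X_t)$ then has drift $g(v_s)$ and variance rate $2h_\pm|V-v_s|$. Descending through $v_s$ means crossing two logarithmic barriers, one on each side. The Lipschitz bound cuts them off at $|V-v_s|\approx1/L$, so the crossing costs $L^{w(s)}$. Costs multiply along a chain. The last one is divided by $L$, because the state only has to visit the $L^{-1/2}$-neighborhood of $m$, and a visit lasts about $1/L$.

### 3.2 Forgetting under Enforced Dissipativity

Projected drifts can be discontinuous on $\mathcal S_V$, so we prove the upper bound for a larger class. Let $\mathcal G_L$ consist of the admissible drifts with

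$$\|\mu(t,x)\|\le\sqrt L\qquad\text{whenever }\operatorname{dist}(x,\mathcal S_V)\le L^{-1/2}.\tag{3}$$

**Theorem 3.4 (Uniform Forgetting).** *Suppose that $V$ has one local minimum, and let $\eta>0$. For all large $L$, all $\mu\in\mathcal G_L$, all initial laws and all $t\ge0$,*

$$\|\nu P_{0,t}-\nu'P_{0,t}\|_{\rm TV}\le2\big(1+\nu(V)+\nu'(V)\big)\exp\big(-t/L^{\theta+\eta}\big).$$

Appendix A.2 contains the proof. To apply the theorem, let a locally bounded free drift satisfy (3). Project it pointwise onto a feasible set that enforces (1) and contains $\mu_0$, as in Anonymous (2026, equation 20). Convex projection gives $\|\mu^{\rm str}-\mu_0\|\le\|\mu^{\rm free}-\mu_0\|$, so $\mu^{\rm str}\in\mathcal G_{4L}$ for large $L$. The size of the network output away from $\mathcal S_V$ does not affect the guarantee.

**Theorem 3.5 (Slow Admissible Drifts).** *Let $\eta>0$. Put $t_L=L^{\theta-\eta}$ if $V$ has one local minimum, and otherwise put $t_L=e^{cL}$ for a small enough $c>0$. For all large $L$ there are a compactly supported, time-independent, $L$-Lipschitz field $u$ and points $x,y\in\{V<c_2/c_1\}$ such that $\mu_0+u$ is admissible and*

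$$\|P_{0,t_L}(x,\cdot)-P_{0,t_L}(y,\cdot)\|_{\rm TV}\ge0.9.$$

Appendices A.3 and A.4 give the construction.

### 3.3 The Tangential Component

The normal–tangential architecture already contains a worst case. Take $V=\|x\|^2$, a constant $\sigma$, $\alpha>0$, and a unit eigenvector $e$ for $\lambda_{\min}(a)$. Applying the tangential projection of Anonymous (2026, equation 121) to the linear layer $x\mapsto L\langle e,x\rangle e$ gives

$$\mu_L(x)=-\alpha x+L\Big(\langle e,x\rangle e-\frac{\langle e,x\rangle^2}{\|x\|^2}\,x\Big),\qquad\mu_L(0)=0.$$

The added field is a normalized form of Oja's (1982) flow. For every $L$ we have $\mathcal LV=\operatorname{tr}a-2\alpha V$. Thus $\mathbb EV(X_t)$ is exactly the same as for the Ornstein–Uhlenbeck process.

**Proposition 3.6 (Tangential Slowdown).** *These drifts are $O(L)$-Lipschitz, and*

$$T(\mu_L)=L^{\theta+o(1)},\qquad\theta=\frac{\operatorname{tr}a}{2\lambda_{\min}(a)}-1.$$

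Appendix A.5 contains the proof. Anisotropic noise makes this exponent arbitrarily large, even in the plane.

## 4 EXAMPLES

### 4.1 Quadratic Certificates

For $V=\|x\|^2$, Definition 3.2 gives $\theta=c_2/(2\lambda_{\min}(a(0)))-1$. The contraction constant $c_1$ does not appear. In the gradient case, this replaces the exponential dependence on smoothness in Raginsky et al. (2017) by its true order.

**Corollary 4.1 (Poincaré Constants).** *Fix $d\ge2$, $\alpha>0$ and $\beta\ge0$. Consider potentials $U$ with $L$-Lipschitz gradient and $\langle x,\nabla U(x)\rangle\ge\alpha\|x\|^2-\beta$. The supremum of the Poincaré constants of the laws $\pi\propto e^{-U}$ is $L^{(d+\beta)/2-1+o(1)}$.*

Appendix A.5 contains the proof.

### 4.2 Certificates with Saddles

Take $d=2$, $\sigma=I$ and a small tilt $\tau>0$. Up to additive constants, let

$$V_{\rm well}=(x_1^2-1)^2+x_2^2+\tau x_1,\qquad V_{\rm ring}=(\|x\|^2-1)^2+\tau x_1.$$

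Both admit $\mu_0=-x$ with $c_1=1$ and a fixed large $c_2$, and both have three singular points.

The first has two minima, so $T_L=e^{\Theta(L)}$. The second has a minimum $m$, a saddle $s$ and a maximum, which form one chain. As $\tau\to0$, both $h_+(m)$ and $h_-(s)$ equal $\tau+O(\tau^2)$, while the other eigenvalues stay away from zero. Hence $\theta=2c_2/\tau+O(1)$, and the saddle supplies about half of the exponent.

## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

The singular set of a Foster–Lyapunov certificate determines the forgetting time it guarantees. A unique local minimum is necessary and sufficient for a polynomial guarantee. The exponent then depends only on the order $\preceq$ and on the values of $g(V)$ and $a\nabla^2V$ at finitely many points.

The results have several limitations. They are worst-case statements and do not predict which drift training selects. They identify the exponent but not the factor $L^{o(1)}$, and the threshold on $L$ depends on the certificate and the dimension. The diffusion is fixed, time-independent and elliptic. Degenerate noise, degenerate singular sets and feedback from unselected coordinates remain open.

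## A METHOD APPENDIX

Throughout, $\eta>0$ is small. Constants $c,C>0$ may depend on the certificate, on $\mu_0$ and on $\eta$, but not on $L$, $\varepsilon$ or the drift under study. The constant in $O(\eta)$ depends only on the certificate, so it suffices to prove each exponent up to $O(\eta)$.

### A.1 Local Geometry and Basic Estimates

Write $Q_f=\langle\nabla f,a\nabla f\rangle$, so that $\mathcal L\phi(f)=\phi'(f)\mathcal Lf+\frac12\phi''(f)Q_f$.

At $s\in\mathcal S_V$, let $H=\nabla^2V(s)$. Choose eigenvectors $a(s)He_j=h_je_j$ with $\frac12\langle e_i,He_j\rangle=\operatorname{sgn}(h_j)\delta_{ij}$. The Morse lemma gives a chart $x=s+\sum_jz_je_j+O(\|z\|^2)$ in which

$$V=v_s+\sum_j\operatorname{sgn}(h_j)z_j^2,\qquad Q_V=2\sum_j|h_j|z_j^2+O(\|z\|^3).\tag{4}$$

On a small neighborhood $N_s$ of $s$, depending on $\eta$, we therefore have

$$Q_V\ge c\|x-s\|^2,\qquad Q_V\ge2(1-\eta)h_\pm(s)\,|V-v_s|\quad\text{where }\pm(V-v_s)>0.\tag{5}$$

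An *$h_\pm$-axis* is a coordinate axis of this chart with $h_j=\pm h_\pm(s)$.

In the next two lemmas, $\kappa\ge0$ is bounded and piecewise continuous. In their proofs we may take it continuous, by approximating from above in the first and from below in the second.

**Lemma A.1 (Descent occurs).** *Let $W$ be smooth and coercive, let $v^-<v^+<\bar v$, and let $D$ be a component of $\{W>v^-\}$. Suppose that*

$$\mathcal LW\le-\eta+\tfrac12\kappa(W)Q_W\qquad\text{on }D\cap\{W<\bar v\}.\tag{6}$$

*From any point of $D\cap\{W\le v^+\}$ and any initial time, the time $\tau$ needed to reach level $v^-$ satisfies*

$$\mathbb Ee^{-\lambda\tau}\ge c_\lambda\exp\Big(-\int_{v^-}^{\bar v}\kappa\Big)\qquad(\lambda>0).$$

*Here $c_\lambda>0$ depends only on $\lambda$, $\eta$ and the three levels.*

*Proof.* Put $p(v)=\exp\int_v^{\bar v}(\kappa+\lambda/\eta)$ and $\phi(v)=\int_v^{\bar v}p$. Then $\phi\le\eta p/\lambda$, and (6) gives $\mathcal L\phi(W)\ge\eta p(W)\ge\lambda\phi(W)$. Stop the bounded submartingale $e^{-\lambda t}\phi(W(X_t))$ at the levels $v^-$ and $\bar v$. Since $\phi(\bar v)=0$, we obtain $\mathbb Ee^{-\lambda\tau}\ge\phi(v^+)/\phi(v^-)$. Finally, $\phi(v^+)\ge\bar v-v^+$ and $\phi(v^-)\le(\bar v-v^-)p(v^-)$. ∎

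**Lemma A.2 (Descent is slow).** *Let $\Delta>0$ and $3\varepsilon^2\le v^*-\Delta$, and let $\kappa$ vanish on $[v^*-\Delta,\infty)$. Suppose that on a closed set $\mathcal N$,*

$$\mathcal LV\ge\tfrac12\kappa(V)Q_V\ \text{ if }2\varepsilon^2\le V\le v^*,\qquad Q_V\le C_0\Delta\ \text{ if }v^*-\Delta\le V\le v^*.$$

*Starting at level $v^*$, the probability of reaching level $2\varepsilon^2$ by time $t$ without leaving $\mathcal N$ is at most*

$$C_0\,t\,\varepsilon^{-2}\exp\Big(-\int_{3\varepsilon^2}^{v^*}\kappa\Big).$$

*Proof.* Let $\chi$ decrease smoothly from $1$ to $0$ on $[v^*-\Delta,v^*]$, with $|\chi'|\le2/\Delta$. Put $p(v)=\chi(v)\exp\int_v^{v^*}\kappa$ and $f(v)=\int_v^\infty p$. On $\mathcal N\cap\{V\ge2\varepsilon^2\}$,

$$\mathcal Lf(V)=-p\,\big(\mathcal LV-\tfrac12\kappa Q_V\big)-\tfrac12\chi'Q_V\le C_0.$$

Moreover $f\ge0$, $f(v^*)=0$ and $f(2\varepsilon^2)\ge\varepsilon^2p(3\varepsilon^2)$. Dynkin's formula gives the claim. ∎

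**Lemma A.3 (Confinement).** *Let $Z$ be an Itô process with $Z_0\le\frac12$. Suppose that before a stopping time $\tau$, whenever $Z\in[\frac12,1]$, its variance rate is at most $\Lambda$ and its drift is at most $-J\Lambda$, where $J>0$. Then $Z$ reaches $1$ by time $t\wedge\tau$ with probability at most $C\Lambda te^{-J/4}$.*

*Proof.* Let $\chi$ increase smoothly from $0$ to $1$ on $[\frac12,\frac34]$, and put $f(z)=\int_{-\infty}^z\chi(y)e^{2Jy}dy$. Until $Z$ reaches $1$ or $\tau$ occurs, the drift of $f(Z)$ is at most $\frac12\Lambda\chi'(Z)e^{2JZ}\le C\Lambda e^{3J/2}$. Since $f(Z_0)=0$ and $f(1)\ge e^{7J/4}/8$, optional stopping gives the claim. ∎

The last lemma is the argument of Hairer & Mattingly (2011). Put $\bar V=c_2/c_1$.

**Lemma A.4 (From overlap to convergence).** *Let $e^{-c_1t_*}\le\frac12$ and $0<\omega\le\min\{1,4\bar V\}$. Suppose that*

$$\|P_{r,r+t_*}(x,\cdot)-P_{r,r+t_*}(y,\cdot)\|_{\rm TV}\le1-\omega$$

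*for all $r$ and all $x,y\in\{V\le8\bar V\}$. Then*

$$\|\nu P_{0,t}-\nu'P_{0,t}\|_{\rm TV}\le2\big(1+\nu(V)+\nu'(V)\big)e^{-\omega t/(6t_*)}.$$

*Proof.* By (1), $P_{r,r+t_*}V\le V/2+\bar V$. Put $b=\omega/(4\bar V)\le1$ and $S=V(x)+V(y)$. Use the cost $\mathbf 1_{x\ne y}(1+bS)$ and couple maximally at each step. Let $x\neq y$. If $S\le8\bar V$, the expected cost after one step is at most $1-\omega/2+bS/2$. If $S>8\bar V$, it is at most $1+3bS/4$, and $bS\ge2\omega$. In both cases the cost contracts by the factor $1-\omega/6$. Iterating proves the lemma. ∎

### A.2 Proof of Theorem 3.4

Let $\mu\in\mathcal G_L$ and $\varepsilon=L^{-1/2}$. Fix $R\ge8\bar V$ exceeding every critical value by at least $1$. For $s\in\mathcal S_V$, let $D_s$ be the component of $\{V>v_s-\delta\}$ containing $s$. Choose $\delta<\min\{1,\eta/c_1\}$ so small that:

- the critical values are more than $4\delta$ apart;
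- $\{V\le2\delta\}\subset N_m$;
- if $s'\in\mathcal S_V\cap D_s$ and $v_s\le v_{s'}$, then $s\preceq s'$.

The last requirement can be met because there are finitely many pairs.

**Step 1: crossing a singular level.** Fix $s\ne m$. Condition (6) can fail for $V$ at $s$, so we stretch a descending direction at scale $\varepsilon$. This adapts a classical device for controlling the Laplacian at a saddle (compare Calabi, 1969).

Since $s$ is not a local minimum, $H=\nabla^2V(s)$ has a unit eigenvector $e$ with negative eigenvalue. Fix $N$ so large that $S=I+(N-1)ee^\top$ satisfies $\frac12\operatorname{tr}(a(s)SHS)\le-3$. Take a smooth vector field supported in the unit ball that equals $y\mapsto\langle e,y\rangle e$ near $0$. Let $\Psi$ be its flow at time $\log N$, and set

$$W(x)=V\big(s+\varepsilon\Psi((x-s)/\varepsilon)\big).$$

Outside the ball $B_\varepsilon(s)$ we have $W=V$. Inside it, both functions are within $C_1\varepsilon^2$ of $v_s$, and

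$$\nabla^2W(s)=SHS,\qquad\|\nabla^3W\|\le C/\varepsilon,\qquad c\|x-s\|\le\|\nabla W\|\le C\|x-s\|.$$

Since $\|\mu\|\le1/\varepsilon$ on this ball,

$$\mathcal LW\le-3+C\|x-s\|/\varepsilon\le-2+C\varepsilon^{-2}Q_W\qquad\text{on }B_\varepsilon(s).\tag{7}$$

Take $v^\pm=v_s\pm\delta$ and $\bar v=v_s+3\delta/2$. We claim that (6) holds with $D=D_s$ and

$$\kappa(v)=\begin{cases}C\varepsilon^{-2},&|v-v_s|\le C_1\varepsilon^2,\\[4pt] C+\dfrac{[g(v_s)]_++2\eta}{(1-\eta)h_\pm(s)|v-v_s|},&\pm(v-v_s)>C_1\varepsilon^2.\end{cases}$$

On $B_\varepsilon(s)$ this follows from (7). On $N_s\setminus B_\varepsilon(s)$ it follows from (5) and the bound $\mathcal LV\le[g(v_s)]_++\eta$ on $D_s$. On the rest of $D_s\cap\{V<\bar v\}$, the function $Q_V$ is bounded below, so the constant term suffices.

Integration gives $\int\kappa\le(w(s)+O(\eta))\log L+C$. By Lemma A.1, the time needed to descend from $D_s\cap\{V\le v_s+\delta\}$ to level $v_s-\delta$ has Laplace transform at least $c_\lambda L^{-w(s)-O(\eta)}$.

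**Step 2: only one chain contributes.** Cut $[\delta,R]$ into windows at the levels $v_s\pm\delta$ for $s\ne m$. Start from $x$ with $V(x)\le R$, and descend through the windows in turn.

For a window with no critical value, apply Lemma A.1 with $W=V$, $\bar v=v^++\delta/2$ and a constant $\kappa$. The same choice works in the window around $v_s$ on every component other than $D_s$. Until the process first reaches level $v_s-\delta$, it stays in its initial component of $\{V>v_s-\delta\}$. The factor from Step 1 is therefore incurred only if $x\in D_s$.

Let $s'$ be the highest singular point with $x\in D_{s'}$. Every $s$ with $x\in D_s$ satisfies $D_{s'}\subset D_s$, and hence $s\preceq s'$. Their weights, excluding that of $m$, sum to at most $\theta_1:=\theta+1-w(m)$. Let $\tau$ be the hitting time of $\{V\le\delta\}$. The strong Markov property gives

$$\mathbb E_xe^{-\lambda\tau}\ge c_\lambda L^{-\theta_1-O(\eta)}\qquad\text{for every }\lambda>0.\tag{8}$$

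**Step 3: visiting the minimum at prescribed times.** A hitting estimate alone does not give overlap, because two solutions could visit $m$ at different times. We therefore prove an estimate for every large set of times.

Put $\hat h=(1-\eta)h_+(m)$ and $\hat w=c_2/\hat h=w(m)/(1-\eta)>1$. On $\{V\le2\delta\}$ we have $\mathcal LV\le c_2$ and $Q_V\ge2\hat hV$. Thus every convex nonincreasing $\phi\in C^2$ satisfies

$$\mathcal L\phi(V)\ge c_2\phi'(V)+\hat hV\phi''(V)\qquad\text{on }\{V\le2\delta\}.\tag{9}$$

Apply this to

$$G(r,v)=r^{-\hat w}e^{-v/(\hat hr)},\qquad\zeta(v)=[1-v/(2\delta)]_+^3.$$

For $G$, the right side of (9) equals $\partial_rG$. For $\zeta$, writing $y=1-V/(2\delta)$, it equals $\frac3{2\delta}\big(2\hat hy(1-y)-c_2y^2\big)$. This is nonnegative for small $y$, so $\mathcal L\zeta(V)\ge-A\zeta(V)$ for some constant $A\ge1$. The cross term $\zeta'\,\partial_vG\,Q_V$ is also nonnegative. With $b=L^{-1-\eta}$, it follows that for each $r$,

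$$M^r_t=e^{At}\,\zeta(V(X_t))\,G(r-t+b,V(X_t)),\qquad t\le r,$$

is a bounded submartingale.

Set $t_1=(\eta/A)\log L$. We have $\mathbb E_xe^{-\lambda\tau}\le\mathbb P_x(\tau\le t_1)+L^{-\lambda\eta/A}$. Taking a large fixed $\lambda$ in (8) gives

$$\mathbb P_x(\tau\le t_1)\ge L^{-\theta_1-O(\eta)}.\tag{10}$$

Fix $c_*>0$. Let $E\subset[t_1+1,t_1+2]$ be compact with Lebesgue measure at least $1/3$, and define

$$\tau_E=\inf\{t\in E:V(X_t)\le c_*/L\}.$$

Condition on the past at $\tau$, on the event $\{\tau\le t_1\}$, and write $\mathbb P'$ for the conditional law. For $r\in E$,

$$c(t_1+3)^{-\hat w}\le M^r_\tau\le\mathbb E'M^r_{r\wedge\tau_E}.$$

If $\tau_E\le r$, the stopped value is at most $e^{Ar}(r-\tau_E+b)^{-\hat w}$. If $\tau_E>r$, then $V(X_r)>c_*/L$, and the stopped value is at most $e^{Ar}b^{-\hat w}e^{-c_*L^\eta/\hat h}$. Integrating over $r\in E$ gives

$$c(t_1+3)^{-\hat w}\le CL^\eta\Big(b^{1-\hat w}\,\mathbb P'(\tau_E<\infty)+b^{-\hat w}e^{-c_*L^\eta/\hat h}\Big).$$

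The last term decays faster than any power of $L$. Hence $\mathbb P'(\tau_E<\infty)\ge L^{1-w(m)-O(\eta)}$. Together with (10), this yields

$$\mathbb P_x(\tau_E<\infty)\ge L^{-\theta-O(\eta)},\tag{11}$$

uniformly in $E$ and in $x\in\{V\le R\}$.

**Step 4: local regularity.** We claim that for a small fixed $c_*$,

$$\|P_{t,t'}(x,\cdot)-P_{t,t'}(m,\cdot)\|_{\rm TV}\le\tfrac14\qquad\text{if }V(x)\le c_*/L\text{ and }t'\ge t+1.\tag{12}$$

Let $\rho<\frac12$ and $\|x-m\|\le\rho^2\varepsilon$, and consider a time interval of length $\rho^2\varepsilon^2$. The driftless diffusion started at $x$ leaves $B_\varepsilon(m)$ in this interval with probability at most $C\rho^2$. By (3), Girsanov's theorem and Pinsker's inequality, adding the drift changes the law of the path stopped on leaving the ball by at most $C\rho$. The kernels with and without drift therefore differ by at most $C\rho$. The same holds from $m$.

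By (2) with zero drift and Pinsker's inequality, the driftless kernels from $x$ and $m$ also differ by at most $C\rho$. Choose $\rho$ small and then $c_*$ small. Total variation cannot increase afterwards, which proves (12).

**Step 5: overlap.** Put $t_*=t_1+3$ and let $F$ be a Borel set. Replacing $F$ by its complement if necessary, we may assume that $P_{t,t_*}(m,F)\ge\frac12$ on a subset of $[t_1+1,t_1+2]$ of measure at least $\frac12$. Choose a compact $E$ inside this subset, of measure at least $\frac13$. By (11), (12) and the strong Markov property,

$$P_{0,t_*}(x,F)\ge\omega:=\tfrac14L^{-\theta-O(\eta)}\qquad\text{for every }x\in\{V\le R\}.$$

Thus $|P_{0,t_*}(x,F)-P_{0,t_*}(y,F)|\le1-\omega$ for $x,y\in\{V\le R\}$, and this bound is unchanged by complementing $F$. The class $\mathcal G_L$ is invariant under time shifts, and $t_*=O(\log L)$. Lemma A.4 completes the proof. ∎

### A.3 An Ascending Curve through a Chain

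Suppose that $V$ has one local minimum. Let $m=s_0\prec\dots\prec s_k$ list all the singular points $\preceq s_k$, and write $v_i=V(s_i)$.

**Lemma A.5.** *For each $i<k$ there is a smooth curve $\gamma_0:(v_i,v_{i+1})\to\mathbb R^d$ with $V(\gamma_0(v))=v$ that leaves $s_i$ along an $h_+$-axis and reaches $s_{i+1}$ along an $h_-$-axis.*

*Proof.* Let $U$ be the component of $\{V>v_i\}$ containing $s_{i+1}$, and put $\Omega=U\cap\{V<v_{i+1}\}$.

*The set $\Omega$ contains both end segments.* Near $s_{i+1}$ this is clear. Suppose that $s_i\notin\bar U$. Then every point of the compact set $\partial U$ is regular, so $\bar U$ is relatively open in $\{V\ge v_i\}$. A thin closed neighborhood of $\bar U$ therefore excludes $s_i$ and has a compact boundary on which $V<v_i$. This boundary separates $s_i$ from $s_{i+1}$ in $\{V>v\}$ for some $v<v_i$, contradicting $s_i\preceq s_{i+1}$. Hence $s_i\in\bar U$. In a Morse ball, every component of $\{V>v_i\}$ contains half of a given $h_+$-axis. So $U$ contains such a half-axis.

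*The set $\Omega$ contains no singular point.* Let $s$ be the lowest singular point in $U$. For $v_i<v<v_s$, the flow of $\nabla V/\|\nabla V\|^2$ retracts $U$ onto $U\cap\{V\ge v\}$. The latter set is therefore connected, which gives $s\preceq s_{i+1}$. Since $v_s>v_i$ and the chain lists every predecessor, $s=s_{i+1}$.

*The set $\Omega$ is connected.* The sublevel set $\{V<v_{i+1}\}$ is connected, since each of its components contains a local minimum. Let $U'$ be its union with all components of $\{V>v_i\}$ other than $U$. Each added component meets the sublevel set, so $U'$ is open and connected. We have $U\cup U'=\mathbb R^d$ and $U\cap U'=\Omega$. Since $H_1(\mathbb R^d)=0$, the Mayer–Vietoris sequence shows that $\Omega$ is connected.

The same flow now identifies $\Omega$ with $\Sigma\times(v_i,v_{i+1})$, where $\Sigma$ is a connected manifold and $V$ is the second coordinate. The two half-axes are graphs over the two ends of the interval. Joining them by a smooth map into $\Sigma$ gives $\gamma_0$. ∎

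### A.4 Proof of Theorem 3.5

**Several minima.** Let $m_1,m_2$ be distinct local minima. Evaluating (1) there shows that $V(m_j)<c_2/c_1$. Take disjoint Morse balls around them, bounded by the levels $V(m_j)+\delta$. Let $\chi\ge0$ be a compactly supported smooth function equal to $1$ on both balls, and put $u=-c'L\chi\nabla V$. For small $c'>0$ this field is $L$-Lipschitz, and $\mu_0+u$ is admissible.

Apply Lemma A.3 to $Z=(V-V(m_j))/\delta$, with $\Lambda=C$ and $J$ proportional to $L$. For small $c$, each process stays in its own ball until time $e^{cL}$ with probability $1-o(1)$. This proves the second case.

**One minimum.** Choose a chain $s_0\prec\dots\prec s_k$ attaining $\theta+1$. After discarding top points of zero weight, we have $g(v_k)>0$. Take $\eta<g(v_k)/4$, and let $\varepsilon$ be a small parameter.

**Step 1: the guiding curve.** Concatenate the curves of Lemma A.5. If $s_k$ is not a local maximum, continue beyond it along an $h_+$-axis. Fix $\delta\le\eta/c_1$ so small that the intervals $[v_i-4\delta,v_i+4\delta]$ are disjoint. We also require that, over these intervals, the curve follows the axes and the relative error in (4) is at most $\eta$. Set

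$$(v^*,\Delta)=\begin{cases}(v_k-3\varepsilon^2,\ \varepsilon^2)&\text{if }s_k\text{ is a local maximum},\\ (v_k+2\delta,\ \delta)&\text{otherwise},\end{cases}$$

and put $\ell=\varepsilon\sqrt\Delta$ and $I_\varepsilon=[\varepsilon^2,v^*+2\ell]$. For small $\varepsilon$, $g>0$ on $I_\varepsilon$.

At each saddle $s_i$, let $z_-$ and $z_+$ be the coordinates along the incoming and outgoing half-axes. Round the corner by setting the other coordinates to zero and

$$z_++\mathrm iz_-=\sqrt{v-v_i+\mathrm i\varepsilon^2\chi_i(v)}.$$

Here the square root lies in the closed first quadrant. The smooth cutoff $\chi_i\in[0,1]$ equals $1$ for $|v-v_i|\le\delta$ and vanishes for $|v-v_i|\ge2\delta$. We still have $z_+^2-z_-^2=v-v_i$, and $\min(z_+^2,z_-^2)\le\varepsilon^2/2$.

This produces a smooth curve $\gamma$ on $I_\varepsilon$ with $V(\gamma(v))=v$. It is independent of $\varepsilon$ away from the critical levels. Put $r(v)^2=\varepsilon^2+\min_i|v-v_i|$. Differentiating the square roots gives

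$$cr\le\|\nabla V(\gamma)\|\le Cr,\qquad\|\gamma'\|\le C/r,\qquad\|\gamma''\|\le C/r^3.\tag{13}$$

**Step 2: the tube.** Put $\xi(x)=x-\gamma(V(x))$. For a small fixed $c_0>0$, define

$$\mathcal N'=\{V\in I_\varepsilon,\ \|\xi\|\le2c_0\varepsilon\},\qquad\mathcal N=\{2\varepsilon^2\le V\le v^*+\ell,\ \|\xi\|\le c_0\varepsilon\}.$$

On $\mathcal N'$ we have $\|\nabla V\|\asymp r(V)$. Hence $D\xi=I-\gamma'\nabla V^\top$ is bounded there, and $Q_V\asymp\Delta$ where $V\ge v^*-\Delta$. The function $\sqrt{Q_V}$ is locally Lipschitz, so (4) also gives

$$Q_V\le2(1+\eta)^2h_\pm(s_i)|V-v_i|+2C_2\varepsilon^2\qquad\text{on }\mathcal N'\cap\{0<\pm(V-v_i)<\delta\}.\tag{14}$$

Let $n=\nabla V/\|\nabla V\|^2$, and let $\Pi=I-n\nabla V^\top$ be the tangential projection. The points $x$ and $x-\xi$ lie on the same level, so $|\langle\xi,\nabla V\rangle|\le C\|\xi\|^2$. Since $\|\nabla V\|\ge c\varepsilon$, a small enough $c_0$ ensures

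$$\langle\xi,\Pi\xi\rangle\ge\tfrac12\|\xi\|^2\qquad\text{on }\mathcal N'.\tag{15}$$

**Step 3: the drift.** Let $\chi\in[0,1]$ equal $1$ on $\mathcal N$ and be supported in the interior of $\mathcal N'$. Taking a product of smooth cutoffs in $\|\xi\|^2/\varepsilon^2$, $V/\varepsilon^2$ and $(V-v^*)/\ell$ gives $\|\nabla\chi\|\le C/\varepsilon$. Let $\chi_*\ge0$ be smooth, equal to $1$ on $[0,1]$ and zero on $[2,\infty)$.

Write $\mathcal L_0$ for the generator with drift $\mu_0$. Its slack $\psi=g(V)-\mathcal L_0V$ is nonnegative and locally Lipschitz. With $J=\log^2(1/\varepsilon)$, define

$$u=\chi\Big\{\big(\psi-J\varepsilon^{-2}[V-v^*]_+\big)\,n-J^2\varepsilon^{-2}\,\Pi\xi\Big\}-J\varepsilon^{-2}\chi_*(V/\varepsilon^2)\nabla V.$$

We have $\langle u,\nabla V\rangle\le\psi$, so $\mu=\mu_0+u$ is admissible.

On $\mathcal N'$ we have $\|n\|,\|D\Pi\|\le C/r$ and $\|Dn\|\le C/r^2$, while $[V-v^*]_+\le C\varepsilon r$. The expression in braces therefore has size $O(J^2/\varepsilon)$ and, almost everywhere, derivative $O(J^2/\varepsilon^2)$. The last term of $u$ has derivative $O(J/\varepsilon^2)$. Thus $u$ is $C_3J^2\varepsilon^{-2}$-Lipschitz. Choose $\varepsilon$ so that this constant equals $L$. Then $\varepsilon^{-2}=L^{1-o(1)}$.

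**Step 4: confinement.** On $\mathcal N$, the construction and (13) give

$$\mathcal LV=g(V)-J\varepsilon^{-2}[V-v^*]_+,\tag{16}$$

$$\mathcal L\xi=\mu-\gamma'\mathcal LV-\tfrac12\gamma''Q_V=-J^2\varepsilon^{-2}\Pi\xi+O(J/\varepsilon).$$

By (15), $\mathcal L\|\xi\|^2\le-J^2\varepsilon^{-2}\|\xi\|^2+CJ$ on $\mathcal N$. On $\{V\le\varepsilon^2\}$ we have $\mathcal LV\le c_2-cJV/\varepsilon^2$.

Consider the three functions

$$\frac{\|\xi\|^2}{c_0^2\varepsilon^2}\ \text{ on }\mathcal N,\qquad\frac{V-v^*}{\ell}\ \text{ on }\mathcal N,\qquad\frac V{\varepsilon^2}\ \text{ on }\{V\le\varepsilon^2\}.$$

Whenever one of them lies in $[\frac12,1]$, its variance rate is at most $C\varepsilon^{-2}$ and its drift is at most $-cJ\varepsilon^{-2}$. Apply Lemma A.3 to each. Up to time $t$, outside events of probability at most $Ct\varepsilon^{-2}e^{-cJ}$:

- the process from $y=m$ stays in $\{V<\varepsilon^2\}$;
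- the process from $x=\gamma(v^*)$ stays in $\mathcal N$ until it reaches level $2\varepsilon^2$.

The exceptional probability tends to zero whenever $t$ is polynomial in $L$.

**Step 5: slow descent.** For $v<v^*-\Delta$ and $0<\pm(v-v_i)<\delta$, put

$$\kappa(v)=\frac{g(v_i)-\eta}{(1+\eta)^2h_\pm(s_i)|v-v_i|+C_2\varepsilon^2},$$

and put $\kappa=0$ elsewhere. By (14) and (16), Lemma A.2 applies on $\mathcal N$. Moreover,

$$\int_{3\varepsilon^2}^{v^*}\kappa\ \ge\ \Big(\sum_{i=0}^kw(s_i)-O(\eta)\Big)\log\varepsilon^{-2}-C.$$

The sum equals $\theta+1$. The process from $x$ therefore reaches level $2\varepsilon^2$ within $\mathcal N$ by time $t$ with probability at most $tL^{-\theta+O(\eta)}$.

At a time $t=L^{\theta-O(\eta)}$, the set $\{V<\varepsilon^2\}$ thus has probability $1-o(1)$ from $y$ and $o(1)$ from $x$. Both points lie in $\{V<c_2/c_1\}$, which completes the proof. ∎

### A.5 Proofs of the Remaining Statements

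**Theorem 3.3.** The lower bounds follow from Theorem 3.5, applied with $L-\operatorname{Lip}(\mu_0)$ in place of $L$.

For the polynomial upper bound, let $\mu$ be admissible and $L$-Lipschitz, and put $\varepsilon=L^{-1/2}$. Fix $t$ and $s\in\mathcal S_V$ with $\mu(t,s)\ne0$, and let $H=\nabla^2V(s)$. Take $x$ at distance $\varepsilon$ from $s$ in the direction $H^{-1}\mu(t,s)$. For large $L$, the Taylor expansion of $\nabla V$ and (1) give

$$c\varepsilon\|\mu(t,s)\|\le\langle\mu(t,s),\nabla V(x)\rangle\le\langle\mu(t,x),\nabla V(x)\rangle+CL\varepsilon^2\le C.$$

Hence $\|\mu(t,s)\|\le C\sqrt L$. It follows that $\mu\in\mathcal G_{C'L}$ for a constant $C'$, and Theorem 3.4 applies.

For the exponential upper bound, take $t_*=c_1^{-1}\log2$. By (2), the relative entropy between kernels started in $\{V\le8\bar V\}$ is at most $CL$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ then allows $\omega=\frac12e^{-CL}$ in Lemma A.4. ∎

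**Proposition 3.6.** The tangential field is homogeneous of degree one and smooth away from $0$, so $\mu_L$ is $O(L)$-Lipschitz. The upper bound follows from Theorem 3.3 with $c_1=2\alpha$ and $c_2=\operatorname{tr}a$.

For the lower bound, put $S(x)=1-\langle e,x\rangle^2/\|x\|^2$ and $\varepsilon^2=(\log L)^2/L$. For $\|x\|\ge\varepsilon$, direct differentiation gives

$$\mathcal LS\le-2LS(1-S)+C\varepsilon^{-2},\qquad Q_S\le C\varepsilon^{-2}.$$

Let $\delta=\eta/c_1$ and start at $\pm\sqrt{2\delta}\,e$. Apply Lemma A.3 to $S/\eta$, with $J=c\log^2L$. Over any polynomial time, with probability $1-o(1)$, each process stays in its own half of the double cone $\{S\le\eta\}$ until $V$ reaches $2\varepsilon^2$.

On this cone, $\mathcal LV=g(V)$ and $Q_V\le2h'V$, where $h'=2\lambda_{\min}(a)+2\eta\operatorname{tr}a$. Apply Lemma A.2 with $v^*=2\delta$, $\Delta=\delta$, and $\kappa(v)=(c_2-\eta)/(h'v)$ on $[2\varepsilon^2,\delta)$. The probability of reaching level $2\varepsilon^2$ within the cone by time $t$ is at most $tL^{-\theta+O(\eta)}$. The two laws therefore remain at distance $1-o(1)$ until time $L^{\theta-O(\eta)}$. ∎

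**Corollary 4.1.** The Langevin diffusion with $\sigma=\sqrt2I$ and drift $-\nabla U$ is admissible for $V=\|x\|^2$, $c_1=2\alpha$ and $c_2=2(d+\beta)$. Here $h_+=4$, so $\theta=(d+\beta)/2-1$. As shown above, the drift lies in $\mathcal G_{C'L}$.

Since $\pi(V)<\infty$, Theorem 3.4 gives $\langle f,P_{0,t}f\rangle_\pi\le C_fe^{-t/L^{\theta+\eta}}$ for every bounded centered $f$ and all large $L$. By reversibility, the spectral measure of $f$ is supported in $[L^{-\theta-\eta},\infty)$. Such functions are dense among centered functions in $L^2(\pi)$, so the Poincaré constant is at most $L^{\theta+\eta}$.

For the converse, let $\phi\ge0$ be a smooth even function on the unit sphere, with $\phi(y)=1$ for $|y_1|\le\frac12$ and $\phi(y)=0$ for $|y_1|\ge\frac34$. Put

$$U(x)=\tfrac\alpha2\|x\|^2-\tfrac\beta2\log\big(\|x\|^2+1/L\big)+L\|x\|^2\phi(x/\|x\|).$$

This potential satisfies the dissipativity inequality, and its gradient is $CL$-Lipschitz. Its normalizing constant is bounded above and below uniformly in $L\ge1$.

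The odd function $f=\max\{-1,\min\{1,\sqrt Lx_1\}\}$ has variance at least $c$. On the slab $|x_1|\le L^{-1/2}$,

$$e^{-U}\le C\big(\|x\|^2+1/L\big)^{\beta/2}e^{-L\|x\|^2}.$$

Thus $\pi(\|\nabla f\|^2)\le CL^{1-(d+\beta)/2}$, and the Poincaré constant is at least $cL^\theta$. Replacing $L$ by $L/C$ completes the proof. ∎
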